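\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\algtop}{\par\medskip\hrule\nobreak\medskip\noindent}
\newcommand{\algbot}{\par\nobreak\hrule\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{{\mathsf{X}}}
\newcommand{\Y}{{\mathsf{Y}}}
\newcommand{\Z}{{\mathsf{Z}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\df}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rae}{\rho_{\mathrm{ae}}}
\newcommand{\rint}{\rho_{\mathrm{int}}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf On the two convergence rates of \\ reordered Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
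\maketitle

\begin{abstract}
  The geometric convergence rate of a Markov chain is defined through
  total variation bounds of the form $M(u)\rho^n$.  The standard
  definition asks that $M$ be finite almost everywhere.  In proving
  that the ``out-of-order'' block Gibbs sampler has the same rate as
  the valid one, \citet{jin:hobe:2021} ask that $M$ be integrable.  It
  is shown here that integrability can be dropped when there are two
  blocks, and cannot be dropped when there are three.  In fact, the six
  orderings of a three-variable Gibbs sampler, which always share one
  integrable rate, can have any six standard rates in $(0,1)$, and the
  integrable rate can be any number below one that is at least as large
  as all six.  Thus, merely moving the first step of a Gibbs sampler to
  the end can change its standard rate from $0.99$ to $0.01$.  It
  follows that, with three blocks, the out-of-order sampler can have a
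  standard rate near zero while all six orderings of the blocks have a
  standard rate near one.
\end{abstract}

\noindent{\it Key words and phrases.} Absolute regularity, geometric
ergodicity, Markov chain Monte Carlo, scan order, total variation
distance.

\section{Introduction}
\label{sec:intro}

Consider a target distribution $\Pi(\df x,\df y,\df z)$ on $\X \times
\Y \times \Z$, and number the variables $X$, $Y$ and $Z$ as $1$, $2$
and $3$.  Each ordering $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ of these
numbers gives a Gibbs sampler with invariant distribution $\Pi$.  We
write $G_\sigma$ for its Markov transition kernel (Mtk).

\algtop One iteration of the Gibbs sampler $G_\sigma$:
\begin{enumerate}
\item Redraw variable $\sigma_1$ given the current values of the other two.
\item Redraw variable $\sigma_2$ given the current values of the other two.
\item Redraw variable $\sigma_3$ given the current values of the other two.
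\end{enumerate}
\algbot

When $\Pi_{X|Z}$ is tractable, one can instead treat $(X,Y)$ as a block
and draw it in two stages.  We write $K$ for the resulting Mtk.

\algtop One iteration of the block Gibbs sampler $K$, started at $(x,y,z)$:
\begin{enumerate}
\item Draw $x' \sim \Pi_{X|Z}(\cdot|z)$.
\item Draw $y' \sim \Pi_{Y|XZ}(\cdot|x',z)$.
\item Draw $z' \sim \Pi_{Z|XY}(\cdot|x',y')$.
\end{enumerate}
\algbot

Moving the first of these steps to the end produces the
\textit{out-of-order} block Gibbs sampler, with Mtk $K^*$.
\citet{jin:hobe:2021} observed that its invariant distribution is
$\Pi^*(\df x,\df y,\df z) = \Pi_{X|Z}(\df x|z)\,\Pi_{YZ}(\df y,\df z)$,
which in general is not $\Pi$.  They also proved that $K$ and $K^*$
have the same geometric convergence rate.  So one may study $K^*$, as
\citet{yang:rose:2019} had done for a random effects model, and report
the rate for $K$.

There are, however, two meanings of the word ``rate.''  If $P$ is an
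Mtk with invariant probability measure $\pi$, then both concern the
inequality
\begin{equation}
  \label{eq:ge}
  \norm{P^n(u,\cdot)-\pi} \le M(u)\rho^n
  \qquad \text{for all $u$ and all $n \ge 1$} \;.
\end{equation}
The usual definition of geometric ergodicity \citep[see,
e.g.,][]{robe:rose:2004} requires $M$ to be finite $\pi$-almost
everywhere.  We call the infimum of the $\rho \in [0,1]$ that admit
such an $M$ the \textit{standard rate}, $\rae(P)$.  Requiring $M$ to be
$\pi$-integrable gives the \textit{integrable rate}, $\rint(P) \ge
\rae(P)$.  For a Harris ergodic chain, $\rae(P)<1$ if and only if
$\rint(P)<1$ \citep{numm:tuom:1982,robe:rose:1997}, so the distinction
is easy to overlook.  The result of \citet{jin:hobe:2021} is about
$\rint$, and their Remark~2 cautions that the two rates need not be
equal.  This leads to the question that we study.  Does reordering the
steps also preserve the \textit{standard} rate, and, if not, by how much
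can it change that rate?

\begin{remark}
  \label{rem:count}
  For general Markov chains, it is easy to separate the two rates.  Fix
  $\lambda \in (0,1)$, let $\pi(u)=(1-\lambda)\lambda^u$ on
  $\{0,1,2,\dots\}$, and let the chain step from $u>0$ to $u-1$, and
  from $0$ to a draw from $\pi$.  (This is a version of the reversed
  winning streak in \citet{levi:pere:2017}.)  Then $P^n(u,\cdot)=\pi$
  for $n>u$, so $\rae(P)=0$, whereas $\rint(P)=\lambda$.  The example
  rests on a deterministic countdown, and it gives no indication of
  what three conditional draws can do.
\end{remark}

A good deal is known about the effect of the order of the steps on
other measures of convergence.  \citet{robe:sahu:1997} treat Gaussian
targets.  \citet{robe:rose:2015} and \citet{he:etal:2016} show that the
scan can change the mixing time by a factor that is polynomial in the
number of variables.  \citet{chle:etal:2025} prove that if one ordering
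has an $L^2$ spectral gap then they all do, and \citet{mak:hobe:2026}
extend this to blocked and collapsed samplers.  Quantitative comparisons
of the gaps are given by \citet{gait:moss:2024}, \citet{kwon:etal:2026}
and \citet{kwon:2026}.  These measures all suggest that a cyclic
rotation of the steps is innocuous.  A rotation changes the worst-case
mixing time by at most one iteration, and the six kernels $G_\sigma$,
being rotations and reversals of one another, have the same spectral
radius on mean-zero functions.  As far as we know, no Gibbs sampler has
been exhibited whose two rates differ, or whose rate is changed by a
rotation.

In this note, we show that the answer depends on the number of blocks.
With two blocks, the definition does not matter: for every target, the
standard and integrable rates of $K$ and $K^*$ are all equal
(Proposition~\ref{prop:block}).  For the three-variable Gibbs sampler,
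we determine every possible configuration of rates in $(0,1)$
(Proposition~\ref{prop:main}).  The six integrable rates have a common
value, each standard rate is at most that value, and \textit{there is no
other constraint}.  This remains so for uniformly ergodic samplers whose
target has a density that is bounded away from zero on a cube.  Finally,
once a third block is present, the out-of-order sampler can have an
arbitrarily good standard rate while all six orderings of the blocks
have an arbitrarily bad one (Proposition~\ref{prop:three}).  Anyone who
transfers a rate from one ordering to another should therefore check
that $M$ is integrable, unless there are only two blocks or the Markov
operator is known to be compact.

\section{Main Results}
\label{sec:main}

We first collect some facts about the two rates.  All state spaces are
standard Borel.  For a signed measure $\nu$ of total mass zero,
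$\norm{\nu}=\sup_{0\le g\le 1}|\int g\,\df\nu|$.  Applying a Markov
kernel to $\nu$ cannot increase this norm.  Given an Mtk $P$ with
invariant probability measure $\pi$, let $\{\Phi_n\}_{n=0}^\infty$
denote the stationary chain, and put
\[
\Delta_n(u)=\norm{P^n(u,\cdot)-\pi} \qquad \text{and} \qquad
\beta_n=\beta_n(P)=\int \Delta_n(u)\,\pi(\df u) \;.
\]
The smallest $M$ in \eqref{eq:ge} is $\sup_n \rho^{-n}\Delta_n$, which
is at most $\sum_n \rho^{-n}\Delta_n$.  It follows that
\[
\rae(P)=\esssup_u \, \limsup_{n\to\infty} \Delta_n(u)^{1/n}
\qquad \text{and} \qquad
\rint(P)=\limsup_{n\to\infty}\beta_n^{1/n} \;.
\]
The sequences $\Delta_n(u)$ and $\beta_n$ are non-increasing, so these
upper limits may be computed along any arithmetic progression.  Neither
rate is affected by changing $P$ on a $\pi$-null set.  We will need
three more facts.
\begin{enumerate}
\item[(F1)] If two chains are run independently, then each rate of the
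  pair is the larger of the two individual rates.  This is because the
  distance for the pair lies between the maximum and the sum of the
  individual distances.
\item[(F2)] If $F$ and $H$ are Markov kernels with $\pi F=\pi'$ and
  $\pi' H=\pi$, then $\rint(FH)=\rint(HF)$.  Indeed,
  $(HF)^{n+1}=H(FH)^nF$ gives $\beta_{n+1}(HF)\le\beta_n(FH)$, and the
  roles of $F$ and $H$ can be exchanged.  This is the mechanism behind
  the identity $\rint(K)=\rint(K^*)$ of \citet{jin:hobe:2021}, where $F$
  is the first step of $K$ and $H$ comprises the other two.
\item[(F3)] A chain and its time reversal have the same integrable
  rate, because $\beta_n$ is the distance between the law of
  $(\Phi_0,\Phi_n)$ and $\pi\otimes\pi$.
\end{enumerate}
The time reversal of $G_{(1,2,3)}$ is $G_{(3,2,1)}$, so (F2) and (F3)
show that $\rint(G_\sigma)$ does not depend on $\sigma$.

Let $L^2_0(\pi)$ be the space of square integrable functions with mean
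zero, and let $\rho_2(P)$ be the spectral radius of $P$ on this space.
Suppose that $\rae(P)<t<1$, so that \eqref{eq:ge} holds with $\rho=t$
and an $M$ that is finite almost everywhere.  Let ${\cal D}_t$ consist
of the functions $h=h_0-\int h_0\,\df\pi$, where $h_0$ is bounded and
vanishes outside $\{M\le\ell\}$ for some $\ell<\infty$.  Then ${\cal
D}_t$ is dense in $L^2_0(\pi)$, and
\begin{equation}
  \label{eq:dense}
  |\ip{h}{P^ng}| = |\ip{h_0}{P^ng}| \le
  2\ell\,\norm{h_0}_\infty\norm{g}_\infty\,t^n
\end{equation}
for all $h\in{\cal D}_t$ and all bounded $g\in L^2_0(\pi)$.  Passing
from total variation to $L^2$ in this way is familiar from the work of
\citet{robe:rose:1997} and \citet{robe:twee:2001} on reversible chains.
Our first result leads back from $L^2$ to the integrable rate.

\begin{proposition}
  \label{prop:general}
  For every Mtk $P$ with invariant probability measure $\pi$,
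  \[
  \rint(P)\le\max\{\rae(P),\rho_2(P)\} \;.
  \]
  If some power of $P$ is compact on $L^2(\pi)$, then $\rint(P)=\rae(P)$.
\end{proposition}

\begin{proof}
We may assume that the maximum is less than one.  Fix $t$ strictly
between the maximum and one, and take $M$ as above.  Choose $m$ such
that the norm of $P^m$ on $L^2_0(\pi)$ is at most $t^m/2$.  Then choose
$\ell$ such that $C=\{M>\ell\}$ has $\pi(C)\le t^m/2$.  On $L^2(\pi)$,
the operator $T=1_CP^m1_C$ has norm at most $\pi(C)+t^m/2\le t^m$.
Hence, $\tau=\min\{j\ge0:\Phi_{jm}\notin C\}$ satisfies
\[
\Pr(\tau\ge j)=\ip{1_C}{T^{j-1}1_C}\le t^{mj} \qquad (j\ge1) \;.
\]
By the Markov property,
\[
\Delta_{mn}(u)\le \Pr(\tau\ge n\,|\,\Phi_0=u)
 +\sum_{j=0}^{n-1}\Pr(\tau=j\,|\,\Phi_0=u)\,\ell\,t^{m(n-j)} \;.
\]
Integrating gives $\beta_{mn}\le(1+n\ell)t^{mn}$, so $\rint(P)\le t$.
This proves the inequality.

Now let some power of $P$ be compact.  It suffices to rule out
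$\rae(P)<t<\rho_2(P)$.  In that case, $z\mapsto(I-zP)^{-1}$, acting on
the complexification of $L^2_0(\pi)$, is meromorphic in the plane and
has a pole $z_0$ with $|z_0|=1/\rho_2(P)<1/t$.  By \eqref{eq:dense},
$\ip{h}{(I-zP)^{-1}g}$ is analytic in $|z|<1/t$ for $h\in{\cal D}_t$
and bounded $g$.  Both sets are dense, so the leading Laurent
coefficient at $z_0$ vanishes, which is a contradiction.
\end{proof}

With two blocks, no compactness is needed.

\begin{proposition}
  \label{prop:block}
  For every target $\Pi$, we have
  $\rae(K)=\rint(K)=\rint(K^*)=\rae(K^*)$.
\end{proposition}

\begin{proof}
The middle equality is the result of \citet{jin:hobe:2021}; see (F2).
Let $P$ be $K$ or $K^*$, and let $\pi$ be $\Pi$ or $\Pi^*$ accordingly.
By Proposition~\ref{prop:general}, it is enough to show that
$\rho_2(P)\le t$ whenever $\rae(P)<t<1$.

Let $\{(X_n,Y_n,Z_n)\}$ be the stationary block Gibbs chain.  We can
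take $\Phi_n=(X_n,Y_n,Z_n)$ if $P=K$, and $\Phi_n=(X_{n+1},Y_n,Z_n)$ if
$P=K^*$.  The sequence $\{Z_n\}$ is a reversible Markov chain whose
operator, $K_Z$, is positive semi-definite \citep{liu:wong:kong:1994}.
Let $\gamma$ be its norm on $L^2_0(\Pi_Z)$.  Define contractions $U$ and
$V$ from $L^2_0(\pi)$ to $L^2_0(\Pi_Z)$ by
\[
(Uh)(z)=\E[h(\Phi_0)\,|\,Z_1=z] \qquad\text{and}\qquad
(Vg)(z)=\E[g(\Phi_2)\,|\,Z_1=z] \;.
\]
Given $Z_j$, the draws made after $Z_j$ are independent of those made
before it.  Therefore $\ip{h}{P^ng}=\ip{Uh}{K_Z^{n-2}Vg}$ for $n\ge2$,
and so $\rho_2(P)\le\gamma$.

Take $h\in{\cal D}_t$, and put $g=Uh$, which is a bounded function of
$z$ with mean zero.  By \eqref{eq:dense},
\[
\ip{g}{K_Z^{n-1}g}=\E[h(\Phi_0)g(Z_n)]=\ip{h}{P^ng}=O(t^n) \;.
\]
The left side is a moment of the spectral measure of $g$, so $g$ lies
in the spectral subspace of $K_Z$ corresponding to $[0,t]$.  That
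subspace is closed and ${\cal D}_t$ is dense, so the subspace contains
the range of $U$.  If $h$ depends on $z$ alone, then $Uh=K_Zh$ by
reversibility.  Thus the subspace contains the range of $K_Z$, which
forces $\gamma\le t$.
\end{proof}

We now turn to three variables.  It is convenient to work first with
chains that condition on one variable at a time.  Let $(A_1,A_2,A_3)$
be a random triple, and let $Q_{ij}$ be the conditional distribution of
$A_j$ given $A_i$.  For each ordering $\sigma$, the \textit{relay chain}
has Mtk
\[
R_\sigma=Q_{\sigma_1\sigma_2}Q_{\sigma_2\sigma_3}Q_{\sigma_3\sigma_1} \;,
\]
and its invariant distribution is the law of $A_{\sigma_1}$.  (Chains
of this form appear in the interweaving strategy of
\citet{yu:meng:2011}.)  Call the triple \textit{regular} if its law has
a density with respect to the product of its marginals, and this density
is bounded away from zero.  The next result hides any regular triple
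inside an ordinary Gibbs sampler.  It borrows two devices from computer
science: splitting a secret into additive shares, and multiplying
independent variables to extract randomness \citep{chor:gold:1988}.

\begin{proposition}
  \label{prop:transfer}
  Given a regular triple and $\varepsilon>0$, there is a target $\Pi$
  with $\X=\Y=\Z=[0,1)^4$ such that, for every $\sigma$, and with $\rho$
  standing for either $\rae$ or $\rint$,
  \[
  \rho(R_\sigma)\le\rho(G_\sigma)\le\max\{\rho(R_\sigma),\varepsilon\} \;.
  \]
  Moreover, $\Pi$ has a Lebesgue density that is bounded away from zero,
  and every $G_\sigma$ is uniformly ergodic.
\end{proposition}

\begin{proof}
Choose measurable maps $g_i$ that carry the uniform distribution on
$[0,1)$ to the law of $A_i$.  Composing the density of the triple with
$(g_1,g_2,g_3)$ gives a probability density $p(s_1,s_2,s_3)$ on
$[0,1)^3$ that has uniform marginals and is bounded away from zero.  The
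$n$-step densities of the relay chains of $p$ are those of the original
relay chains composed with the $g_i$, so the rates are the same.  We may
therefore assume that the triple has density $p$.  By setting $p=1$
whenever some $s_i$ lies in an exceptional null set, we may also assume
that the three marginal densities equal one everywhere.

Write the $j$th variable of the Gibbs sampler as
$x_j=(e_{ij},w_{ij})_{i\ne j}\in[0,1)^4$, and write $x=(x_1,x_2,x_3)$.
Choose $L\ge1$ such that $\eta:=2(1+\log L)/L\le\varepsilon$.  For
$\{i,j,k\}=\{1,2,3\}$, put
\begin{equation}
  \label{eq:secret}
  s_i(x)=e_{ij}+e_{ik}+L\,w_{ij}w_{ik} \pmod 1 \;,
\end{equation}
which does not involve $x_i$.  Let $\Pi$ have density
$p(s_1(x),s_2(x),s_3(x))$.  When $x_i$ and $x_k$ are held fixed,
$x_j\mapsto(s_i,s_k,w_{ij},w_{kj})$ is a bijection of $[0,1)^4$ that
preserves Lebesgue measure.  Hence $p(s(x))$ integrates to one over
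$x_j$, and is itself the full conditional density of $x_j$.  So each
$G_\sigma$ has a transition density that is at least $(\inf p)^3$, and
is uniformly ergodic.  The same change of variables describes the update
of $x_j$: keep $s_j$, draw $(s_i,s_k)$ from $p$ given $s_j$, draw
$w_{ij}$ and $w_{kj}$ uniformly and independently, and solve
\eqref{eq:secret} for $e_{ij}$ and $e_{kj}$.

By relabeling, we need only treat $\sigma=(1,2,3)$.  Fix a starting
point $x$.  The vector $s$ evolves as a Markov chain, independently of
the newly drawn $w$s.  After $n$ iterations, the distance from its law
to $p$ is
\[
\delta_n(s_1)=\norm{R_\sigma^{n-1}Q_{12}Q_{23}(s_1,\cdot)-\mathrm{Unif}[0,1)} \;,
\]
where $s_1=s_1(x)$.  This lies between the distances to stationarity of
$R_\sigma^n(s_1,\cdot)$ and $R_\sigma^{n-1}(s_1,\cdot)$.

Now condition on the values of $s$ after every single update.  Fix $i$,
let $j<k$ be the other two indices, and let $(e_n,w_n,w_n')$ be the
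value of $(e_{ij},w_{ij},w_{ik})$ after $n$ iterations.  Comparing
\eqref{eq:secret} just before and just after each update of $x_j$, we
find that
\[
e_n=c_n+\sum_{m=1}^{n-1}L(w_m-w_{m+1})\,w_m' \pmod 1 \;,
\]
where $c_n$ depends only on $x$, $w_1$ and the path of $s$.  Given
$w_1,\dots,w_n$ as well, the summands are independent of one another
and of $w_n'$.  If $w'$ is uniform on $[0,1)$ and $b\ne0$, then the law
of $bw'$ modulo one has a uniform component of weight
$\lfloor|b|\rfloor/|b|\ge1-1/|b|$.  A sum of independent terms is
uniform modulo one as soon as one of the terms is.  Consequently, the
distance from the conditional law of $(e_n,w_n,w_n')$ to the uniform
distribution on $[0,1)^3$ is at most
\[
\E\prod_{m=1}^{n-1}\min\bigg\{1,\frac{1}{L|w_m-w_{m+1}|}\bigg\}\le\eta^{n-1} \;,
\]
as can be seen by integrating out $w_n,w_{n-1},\dots,w_2$ in turn.

The three triples obtained from $i=1,2,3$ are conditionally independent
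given the path of $s$.  Together with $s$, they form a system of
coordinates in which $\Pi$ is the product of $p$ and the uniform
distribution on $[0,1)^9$.  Hence,
\begin{equation}
  \label{eq:sandwich}
  \delta_n(s_1)\le\norm{G_\sigma^n(x,\cdot)-\Pi}\le\delta_n(s_1)+3\eta^{n-1} \;.
\end{equation}
Since $s_1(x)$ is uniform under $\Pi$, the result follows for both rates.
\end{proof}

Next, we need a substitute for the countdown in Remark~\ref{rem:count}.
It will be a Gaussian relay that keeps one linear statistic nearly
constant for a long time, and yet forgets its starting point exactly
after finitely many steps.  The difficulty is that the three pairwise
distributions must come from one joint distribution.  This amounts to
confining the numerical range of a matrix to a triangle, a condition
known from dilation theory \citep{mirm:1968}.  Let
$v_N=N^{-1/2}(1,\dots,1)^T\in\mathbb{R}^N$.

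\begin{proposition}
  \label{prop:gauss}
  There are $N\times N$ matrices $B_N$, $N\ge1$, with the following
  properties.
  \begin{enumerate}
  \item[(a)] The entries of $B_N$ are non-negative, and $B_N^N=0$.
  \item[(b)] There is a non-degenerate Gaussian triple
    $(\xi_1,\xi_2,\xi_3)$ with $\xi_i\sim\mathrm{N}(0,I_N)$ and
    $\E[\xi_{i+1}\xi_i^T]=B_N$, where indices are taken modulo $3$.
  \item[(c)] For each fixed $n$, $v_N^TB_N^nv_N\to1$ as $N\to\infty$.
  \end{enumerate}
\end{proposition}

\begin{proof}
Let $\varphi(z)=c\int_0^z(1-w^3)^{-2/3}\,\df w$, where $c$ is chosen so
that $\varphi(1)=1$.  The Taylor coefficients of $\varphi$ are
non-negative and sum to one, and $\varphi(0)=0$.  By the
Schwarz--Christoffel formula \citep[Chapter~V]{neha:1952}, $\varphi$
maps the closed unit disk onto the triangle whose vertices are the cube
roots of unity.  In particular,
\begin{equation}
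  \label{eq:triangle}
  1+2\,\mathrm{Re}\{\omega\varphi(z)\}\ge0
  \qquad\text{whenever $|z|\le1$ and $\omega^3=1$} \;.
\end{equation}
Let $J$ be the $N\times N$ matrix with ones just below the diagonal and
zeros elsewhere, and put $B_N=(1-1/N)\varphi(J)$.  Then (a) is clear.
For $a\in\mathbb{C}^N$, the number $\bar a^T\varphi(J)a$ is the average
of $\varphi(z)|\sum_ka_kz^k|^2$ over the unit circle.  So, by
\eqref{eq:triangle}, the eigenvalues of the Hermitian matrix $I+\omega
B_N+\bar\omega B_N^T$ are at least $1/N$.  The covariance matrix
required in (b) is block circulant, and is unitarily equivalent to the
direct sum of these three matrices.  It is therefore positive definite,
which gives (b).  Finally, if $\varphi(z)^n=\sum_mc_mz^m$, then
$c_m\ge0$, $\sum_mc_m=1$, and
\[
v_N^TB_N^nv_N=(1-1/N)^n\sum_{m<N}c_m(1-m/N)\to1 \;. \qedhere
\]
\end{proof}

Consider the autoregression on $\mathbb{R}^N$ given by
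\begin{equation}
  \label{eq:ar}
  \xi(t+1)=B\xi(t)+(I-BB^T)^{1/2}\,\epsilon(t+1) \;,
\end{equation}
where $B$ is $B_N$ or $B_N^T$, and the innovations $\epsilon(t)$ are iid
$\mathrm{N}(0,I)$.  Its transition law is that of $\xi_{i+1}$ given
$\xi_i$ in the first case, and that of $\xi_{i-1}$ given $\xi_i$ in the
second.  By (a), $\xi(n)\sim\mathrm{N}(0,I)$ for all $n\ge N$, whatever
the starting point.  In stationarity, $\zeta(t)=v_N^T\xi(t)$ has
lag-$n$ correlation $v_N^TB_N^nv_N\ge0$ for either choice of $B$.  Define
\[
q_N(n)=\Pr\{\zeta(0)>0,\dots,\zeta(n-1)>0\} \qquad\text{and}\qquad
b_N(n)=\E[\sgn\zeta(0)\,\sgn\zeta(n)] \;.
\]
By (c), $q_N(n)\to1/2$ and $b_N(n)\to1$ as $N\to\infty$ with $n$ fixed.
The inequality of \citet{slep:1962} says that the probability that a
centered Gaussian vector lies in the positive orthant is non-decreasing
in its correlations.  It gives $q_N(m+n)\ge q_N(m)q_N(n)$, so Fekete's
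lemma yields
\[
\kappa_N:=\lim_{n\to\infty}q_N(n)^{1/n}=\sup_nq_N(n)^{1/n}\in[1/2,1] \;.
\]
Thus $\liminf_N\kappa_N\ge2^{-1/n}$ for every $n$, that is,
$\kappa_N\to1$.

We now stack infinitely many of these autoregressions.  A single
starting point will carry information about only finitely many of them,
whereas a suitable bounded function will carry information about them
all.  We write $f\mu$ for the signed measure with density $f$ with
respect to $\mu$.

\begin{proposition}
  \label{prop:stack}
  Fix $\lambda_0\in(0,1)$.  There exist $\lambda\in[\lambda_0,1]$, a
  triple $(A_1,A_2,A_3)$ with common marginal $\mu$, and a function $f$
  with $|f|\le1$ and $\int f\,\df\mu=0$, such that the following hold.
  The triple has a density with respect to $\mu\otimes\mu\otimes\mu$,
  and
  \[
  Q_{12}=Q_{23}=Q_{31}=:S_+ \;, \qquad Q_{21}=Q_{32}=Q_{13}=:S_- \;.
  \]
  Furthermore, for $S=S_+$ and for $S=S_-$,
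  \begin{enumerate}
  \item[(a)] for each state $a$, we have $S^n(a,\cdot)=\mu$ for all
    sufficiently large $n$, and
  \item[(b)] $\rint(S)=\limsup_n\norm{(f\mu)S^n}^{1/n}=\lambda$.
  \end{enumerate}
\end{proposition}

\begin{proof}
We choose dimensions $N_1<N_2<\cdots$ and times $n_1,n_2,\dots$
recursively.  Given $N_1,\dots,N_{k-1}$, put
\[
p_k(n)=\prod_{j<k}q_{N_j}(n) \qquad\text{and}\qquad
\lambda_k=\lim_{n\to\infty}p_k(n)^{1/n}=\prod_{j<k}\kappa_{N_j} \;.
\]
First choose $n_k\ge k$, and then $N_k$, so large that
\begin{equation}
  \label{eq:choice}
  2^{-k-2}p_k(n_k+1)\ge\{(1-1/k)\lambda_k\}^{n_k} \;, \qquad
  b_{N_k}(n_k)\ge1/2 \;, \qquad \kappa_{N_k}\ge\lambda_0^{2^{-k}} \;.
\end{equation}
The $\lambda_k$ decrease to a limit $\lambda\ge\lambda_0$.

For a sequence $\xi=(\xi^1,\xi^2,\dots)$ with
$\xi^k\in\mathbb{R}^{N_k}$, call $\xi^k$ its $k$th \textit{level}, and
define its depth and its truncation by
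\[
D(\xi)=\min\{k:v_{N_k}^T\xi^k\le0\} \qquad\text{and}\qquad
[\xi]=(\xi^1,\dots,\xi^{D(\xi)}) \;.
\]
Let $(\xi_1^k,\xi_2^k,\xi_3^k)$, $k\ge1$, be independent triples from
Proposition~\ref{prop:gauss} with $N=N_k$, and let $A_i=[\xi_i]$.  The
depths are finite almost surely.  On the event that all three are at
most $k$, the $A_i$ are functions of the first $k$ levels, whose joint
law is equivalent to the product of its three marginals.  Hence the law
of $(A_1,A_2,A_3)$ is absolutely continuous with respect to
$\mu\otimes\mu\otimes\mu$.

Given $A_i$, the levels of $\xi_i$ beyond its depth are independent and
standard normal.  It follows that the $Q_{ij}$ coincide as claimed, and
that the chain with Mtk $S$ can be realized as $[\xi(t)]$, where
$\xi(t)$ evolves as follows.  Each level has its own independent
innovations.  If $D(\xi(t))\ge k$, then level $k$ takes the step
\eqref{eq:ar}, with $B=B_{N_k}$ for $S_+$ and $B=B_{N_k}^T$ for $S_-$.
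Otherwise, it \textit{restarts}, meaning that
$\xi^k(t+1)=\epsilon^k(t+1)$.  The event $\{D(\xi(t))\ge k\}$ involves
only levels $1,\dots,k-1$.  So, given the starting point and the entire
paths of those levels, level $k$ is an autoregression that restarts at
prescribed times.  Its conditional law at time $n$ is therefore
$\mathrm{N}(0,I)$ provided that
\begin{equation}
  \label{eq:fresh}
  n\ge N_k \qquad\text{or}\qquad D(\xi(t))<k \text{ for some } t<n \;.
\end{equation}
If the starting point has depth $d$ and $n\ge N_d$, then
\eqref{eq:fresh} holds for every $k$.  The levels of $\xi(n)$ are then
independent and standard normal, which proves (a).

Next, fix $k$ and $n\ge N_k$, and let $E_{k,n}$ be the event that
$D(\xi(t))\ge k$ for all $t<n$.  By \eqref{eq:fresh}, levels
$1,\dots,k-1$ of $\xi(n)$ are independent and standard normal.  Given
the paths of those levels, the same is true of all the remaining levels,
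unless $E_{k,n}$ occurs.  If we replace the remaining levels by fresh
normal vectors on $E_{k,n}$, and then truncate, we get an exact draw
from $\mu$.  So $\norm{S^n(a,\cdot)-\mu}$ is at most the probability of
$E_{k,n}$ when the chain starts at $a$.  From now on, let the levels of
$\xi(0)$ be independent and standard normal.  Levels $1,\dots,k-1$
follow independent stationary autoregressions up to and including the
first time that the depth falls below $k$.  Thus $\Pr(E_{k,n})=p_k(n)$
for every $n\ge1$, and $\beta_n(S)\le p_k(n)$ for $n\ge N_k$.  Hence
$\rint(S)\le\lambda_k$ for every $k$, and so $\rint(S)\le\lambda$.

For the lower bound, define the following functions of $[\xi]$:
\[
f_k=1\{D(\xi)\ge k\}\,\sgn(v_{N_k}^T\xi^k) \qquad\text{and}\qquad
f=\sum_{k\ge1}2^{-k}f_k \;.
\]
Each $f_k$ has mean zero, and $|f|\le1$.  Negating the initial value and
the innovations of one level negates the path of that level, and does
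not affect the levels before it.  Doing this at level $\max\{j,k\}$
shows that $\E[f_j(\xi(0))f_k(\xi(n))]=0$ for $j\ne k$.  When $j=k$,
condition on the paths of levels $1,\dots,k-1$.  Off $E_{k,n+1}$, either
one of the two factors vanishes or level $k$ restarts, so the
conditional expectation is zero.  On $E_{k,n+1}$, it is $b_{N_k}(n)$.
Since $|f_k|\le1$, we get
\[
2\norm{(f\mu)S^n}\ge\E[f(\xi(0))f_k(\xi(n))]=2^{-k}\,p_k(n+1)\,b_{N_k}(n) \;.
\]
Taking $n=n_k$ and using \eqref{eq:choice} gives
$\limsup_n\norm{(f\mu)S^n}^{1/n}\ge\lambda$.  On the other hand,
\[
\norm{(f\mu)S^n}=\bigg\lVert\int f(a)\{S^n(a,\cdot)-\mu\}\,\mu(\df a)\bigg\rVert
\le\beta_n(S) \;,
\]
and (b) follows.
\end{proof}

We can now prove our main result.  The remaining idea is to attach to
$A_1$ a single bit that is correlated with $f(A_2)$.  This bit affects
the relay only if it is supplied by the starting point and is used in
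the very first step.

\begin{proposition}
  \label{prop:main}
  For each of the six orderings $\sigma$, let $r_\sigma$ and $r'_\sigma$
  be numbers in $(0,1)$.  There is a target $\Pi$ with
  \[
  \rae(G_\sigma)=r_\sigma \qquad\text{and}\qquad
  \rint(G_\sigma)=r'_\sigma \qquad\text{for all $\sigma$}
  \]
  if and only if the $r'_\sigma$ have a common value $r$, and
  $r\ge\max_\sigma r_\sigma$.  In that case, $\Pi$ can be chosen to have
  a Lebesgue density on $[0,1)^4\times[0,1)^4\times[0,1)^4$ that is
  bounded away from zero, with all six samplers uniformly ergodic.
\end{proposition}

\begin{proof}
Necessity follows from (F2), (F3) and $\rae\le\rint$.  For sufficiency,
we first show that, for each $t\in(0,1)$ and $c\in\{0,1\}$, there is a
regular triple such that
\begin{equation}
  \label{eq:gadget}
  \rint(R_\sigma)=t \text{ for all } \sigma \;, \qquad
  \rae(R_{(1,2,3)})=ct \;, \qquad
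  \rae(R_\sigma)=0 \text{ for } \sigma\ne(1,2,3) \;.
\end{equation}
Apply Proposition~\ref{prop:stack} with $\lambda_0>t^{1/3}$, let $h$ be
the density of the resulting triple, and put
$\theta=t^{1/3}/\lambda\in(0,1)$.  Enlarge the first coordinate to
$(a_1,o)$, where $o\in\{-1,1\}$, and let $\upsilon$ be the uniform
distribution on $\{-1,1\}$.  Define a new triple by the density
\[
\theta\,h(a_1,a_2,a_3)+(1-\theta)\big\{1+\tfrac12\,c\,o\,f(a_2)\big\}
\]
with respect to $(\mu\otimes\upsilon)\otimes\mu\otimes\mu$.  Its
marginals are $\mu\otimes\upsilon$, $\mu$ and $\mu$, and the density is
at least $(1-\theta)/2$, so the triple is regular.  From here on,
$Q_{ij}$ and $R_\sigma$ refer to this triple.

Put $T_\pm(a,\cdot)=\theta S_\pm(a,\cdot)+(1-\theta)\mu$, so that
$T_\pm^n(a,\cdot)-\mu=\theta^n\{S_\pm^n(a,\cdot)-\mu\}$.  Integrating
out one coordinate at a time gives $Q_{23}=T_+$, $Q_{32}=T_-$, and
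\begin{align*}
  Q_{31}(a,\cdot)&=T_+(a,\cdot)\otimes\upsilon \;, \\
  Q_{13}((a,o),\cdot)&=T_-(a,\cdot) \;, \\
  Q_{12}((a,o),\cdot)&=T_+(a,\cdot)+\tfrac12\,c\,o\,(1-\theta)\,f\mu \;.
\end{align*}
Also, the $a_1$-marginal of $Q_{21}(a,\cdot)$ is $T_-(a,\cdot)$.  Since
$o$ has mean zero under $\upsilon$, and $Q_{13}$ ignores $o$, we have
\[
Q_{31}Q_{12}=T_+^2 \qquad\text{and}\qquad Q_{21}Q_{13}=T_-^2 \;.
\]
So $R_\sigma$ equals $T_+^3$ or $T_-^3$ for the four orderings with
$\sigma_1\ne1$.  By Proposition~\ref{prop:stack}, these have standard
rate $0$ and integrable rate $(\theta\lambda)^3=t$.  By (F2), the other
two orderings also have integrable rate $t$.  For $\sigma=(1,3,2)$, we
have $R_\sigma^n((a,o),\cdot)=T_-^{3n-1}Q_{21}(a,\cdot)$.  This is the
invariant distribution when $n$ is large, so the standard rate is again
$0$.

For $\sigma=(1,2,3)$, we have $R_\sigma^n=Q_{12}T_+^{3n-2}Q_{31}$ and
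$R_\sigma^nQ_{12}=Q_{12}T_+^{3n}$.  Hence, the distance from
$R_\sigma^n((a,o),\cdot)$ to stationarity lies between
$\norm{\nu_{3n}}$ and $\norm{\nu_{3n-2}}$, where
\[
\nu_m=Q_{12}T_+^m((a,o),\cdot)-\mu
=\theta^{m+1}\{S_+^{m+1}(a,\cdot)-\mu\}
 +\tfrac12\,c\,o\,(1-\theta)\,\theta^m(f\mu)S_+^m \;.
\]
The first term on the right vanishes for large $m$.  So, at every
starting point, the non-increasing sequence $\norm{\nu_m}$ satisfies
$\limsup_m\norm{\nu_m}^{1/m}=c\,\theta\lambda$.  The standard rate is
therefore $ct$, and \eqref{eq:gadget} is established.

Now take seven independent triples of this kind.  For each ordering
$\sigma$, take one with $t=r_\sigma$ and $c=1$, and move its $i$th
coordinate to position $\sigma_i$, so that $\sigma$ becomes the
exceptional ordering.  For the seventh, take $t=r$ and $c=0$.  Combining
the seven coordinate by coordinate gives a regular triple whose relay
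chains are products of independent chains.  By (F1), they satisfy
$\rae(R_\sigma)=r_\sigma$ and $\rint(R_\sigma)=r$.  An application of
Proposition~\ref{prop:transfer} with $\varepsilon=\min_\sigma r_\sigma$
completes the proof.
\end{proof}

\begin{remark}
  The differences among the six rates are not caused by rare starting
  points.  By \eqref{eq:sandwich} and the proof above,
  $\limsup_n\norm{G_\sigma^n(x,\cdot)-\Pi}^{1/n}=r_\sigma$ for almost
  every $x$.  As for the endpoints of $(0,1)$, if the six chains are
  Harris ergodic and one of the twelve rates is $1$, then all twelve are
  $1$, by the equivalence quoted in the Introduction.  Our construction
  does not reach the value $0$, because of the $\varepsilon$ in
  Proposition~\ref{prop:transfer}, and we do not know whether that value
  can be prescribed freely.
\end{remark}

We end by returning to the out-of-order sampler.  Suppose that the
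target has a fourth variable, $W$, and consider the block Gibbs sampler
with the three blocks $(X,Y)$, $Z$ and $W$.  Drawing the first block in
two stages, and moving the first stage to the end, gives the following
algorithm.

\algtop One iteration of the three-block out-of-order sampler, started
at $(x,y,z,w)$:
\begin{enumerate}
\item Draw $y'\sim\Pi_{Y|XZW}(\cdot|x,z,w)$.
\item Draw $z'\sim\Pi_{Z|XYW}(\cdot|x,y',w)$.
\item Draw $w'\sim\Pi_{W|XYZ}(\cdot|x,y',z')$.
\item Draw $x'\sim\Pi_{X|ZW}(\cdot|z',w')$.
\end{enumerate}
\algbot

By (F2), this chain still has the same integrable rate as the block
Gibbs sampler.  For the standard rate, Proposition~\ref{prop:block} has
no such extension.

\begin{proposition}
  \label{prop:three}
  Let $0<a\le b<1$.  There is a target for which the three-block
  out-of-order sampler has standard rate $a$, while the block Gibbs
  sampler has standard rate $b$ under each of the six orderings of its
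  blocks.
\end{proposition}

\begin{proof}
Use Proposition~\ref{prop:main}, with $r=b$, to construct two
independent triples.  For the first, $(X,Z',W')$, the Gibbs sampler
$G'_\sigma$ has standard rate $a$ if $\sigma=(2,3,1)$, and $b$
otherwise.  For the second, $(Y,Z'',W'')$, the Gibbs sampler
$G''_\sigma$ has standard rate $a$ if $\sigma=(1,2,3)$, and $b$
otherwise.  Put $Z=(Z',Z'')$ and $W=(W',W'')$.  The block Gibbs sampler
with ordering $\sigma$ runs $G'_\sigma$ and $G''_\sigma$ independently,
so its standard rate is $b$ by (F1).  The out-of-order sampler runs
$G'_{(2,3,1)}$ and $G''_{(1,2,3)}$ independently, so its standard rate
is $a$.
\end{proof}

\begin{remark}
  In this example, the out-of-order sampler happens to preserve the
  target.  To make it invalid as well, append one bit to $X$ and one bit
  to $Y$, dependent on each other but independent of everything else.
  The block Gibbs sampler draws this pair exactly at every iteration.
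  The out-of-order sampler reaches the product of the two marginals
  after two iterations.  By (F1), none of the rates changes.
\end{remark}

\end{document}
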